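\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Brr}{B_{\mathrm{rr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator*{\maximize}{maximize}

\title[Volume-optimal actuators and total positivity]{Volume-Optimal Actuators for Symmetric Continuous-Time Systems via a Hadamard Inequality for Totally Nonnegative Matrices}
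\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear control system represents its target states in a dictionary that cannot be chosen freely: once the system matrix $A$ is given, only the input matrix $B$ remains. For symmetric $A$ in continuous time, and for every number $m$ of inputs and every horizon, we find a matrix $B$ of given Frobenius norm that maximizes the determinant of the reachability Gramian. One sorts the eigenvectors of $A$ by eigenvalue and deals them to the $m$ inputs in turn. If no eigenvalue has multiplicity greater than $m$, this is the only optimizer up to the natural symmetries. The same design is optimal in discrete time when the symmetric matrix $A$ is positive semidefinite, or when it is stable and the horizon is infinite. These results follow from a sharp inequality: for a totally nonnegative matrix $M$ and unit vectors $x_i,y_j\in\CC^m$, the modulus of $\det(M_{ij}\ip{x_i}{y_j})$ is at most the product of the principal minors of $M$ on the residue classes modulo $m$.
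\end{abstract}

\maketitle

\section{Introduction}

Consider the system $x(t+1)=Ax(t)+Bu(t)$ on $\R^3$ with $A=\diag(-\frac12,0,\frac12)$ and two inputs, and suppose that each row of $B$ is a unit vector in $\R^2$. The states that can be reached from the origin with energy less than one fill an ellipsoid. Its volume is proportional to $(\det W)^{1/2}$, where $W=\sum_{t\ge0}A^tBB^\top A^t$. Frame theory suggests placing the three rows at mutual angles of $120^\circ$, which gives $(\det W)^{1/2}=13/15$. Driving the first two modes with one input and the third with the other gives $10/15$. Driving the first and third modes with one input and the middle mode with the other gives $16/15$. We shall see that the last design is optimal, and that the alternating pattern persists in every dimension and for every number of inputs.

The least squares cost of representing a vector $v$ in a dictionary $(d_i)$ is $v^\top W^{-1}v$, where $W=\sum_i d_id_i^\top$. Sheriff and Chatterjee \cite{SC} used majorization to find all dictionaries of prescribed lengths that minimize the mean of this cost. Their motivating dictionary consists of the columns of the reachability matrix $(B\ \ AB\ \cdots\ A^{K-1}B)$, for which the cost is the control energy. The three classical measures of its quality are $\tr W^{-1}$, $\lambda_{\min}(W)^{-1}$ and $\det W$ \cite{MW}, and tight frames optimize all three \cite{SCframe}. These results allow the dictionary vectors to point anywhere. For a given plant, however, the designer chooses only the $m$ columns of $B$, the \emph{actuators}, and the dynamics generates the rest. The Gramian is linear in $BB^\top$, and the number of actuators is a non-convex constraint on the rank of this matrix.

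Exact solutions under this constraint are scarce. Chen and Belabbas \cite{CB} optimized the worst-case energy of a single actuator for positive definite $A$. Tr\'elat and Zuazua \cite{TZ} study how the best value of $\lambda_{\min}(W)$ depends on the rank and the horizon, and when a given rank attains the value of the convex relaxation. Upper bounds on $\lambda_{\min}(W)$ for systems with few inputs are given in \cite{PZB,Ols}. For the determinant, submodularity gives approximation guarantees when actuators are selected from a finite list \cite{CSL,TRPJ}. Here we maximize the determinant exactly, at every rank, for symmetric systems in continuous time and for two classes of symmetric systems in discrete time.

In modal coordinates the Gramian is an entrywise product $C\circ G$, where $C$ depends on the eigenvalues and the horizon, and $G$ is positive semidefinite of rank at most $m$. If $G$ has unit diagonal, the inequalities of Oppenheim and Hadamard give $\det C\le\det(C\circ G)\le\prod_iC_{ii}$. The upper bound takes no account of the rank. We prove that for totally nonnegative $C$ the sharp bound is
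\[
\det(C\circ G)\le\prod_{r=1}^m\det C[\{r,r+m,r+2m,\dots\}].
\]
When $G$ is the Gram matrix of coordinate vectors, this compares two products of minors, and follows by iterating inequalities of Fallat, Gekhtman and Johnson \cite{FGJ} and Skandera \cite{Ska}. The same sorting pattern appears in the Schur positivity results of \cite{LPP}. The case $m=2$ can also be derived from the nonnegativity of Temperley--Lieb immanants \cite{RS}. To our knowledge the inequality is new for arbitrary vectors and general $m$. It says that no sharing of modes between actuators can beat the best partition of the modes.

Our results are the following.
\begin{itemize}[leftmargin=*]
\item We prove the determinantal inequality, in a form that needs neither symmetry of $C$ nor positivity of $G$ (Theorem \ref{t:ineq}).
\item For symmetric $A$ and a given value of $\norm{B}_F$, we find the largest Gramian determinant and a design that attains it (Theorem \ref{t:budget}). This covers continuous time with any horizon, discrete time with $A$ positive semidefinite, and discrete time with $A$ stable and an infinite horizon.
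\item In these settings we find all optimizers, provided that eigenvalue multiplicities are at most $m$ and that a discrete horizon is at least the number of distinct eigenvalues. A majorization condition then decides which actuator lengths are compatible with optimality (Corollary \ref{c:lengths}).
\item For every Hermitian $A$ we obtain the sharp bound on a square block Krylov determinant, with arbitrary prescribed actuator lengths (Proposition \ref{p:krylov}).
\end{itemize}

Section \ref{s:main} states the problem and its solution. Section \ref{s:tools} collects classical facts and auxiliary results. The main results are proved in Section \ref{s:proofs}, and the auxiliary ones in Section \ref{s:aux}.

\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$ and $\ip{x}{y}=x^*y$. The Euclidean and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$, the standard basis vectors are $e_r$, and the matrix units are $E_{kl}$. The principal submatrix of $M$ on an index set $I$ is $M[I]$. For sequences $p,q\in[N]^n$, possibly with repetitions, and an $N\times N$ matrix $X$, we put $X[p,q]=(X_{p_iq_j})_{i,j=1}^n$.

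Given $m$, let $r(i)\in[m]$ be the residue of $i$ modulo $m$, and let $I_r=\{i\in[n]\mid r(i)=r\}$. For an $n\times n$ matrix $M$ define
\[
\Delta_m(M)\coloneqq\prod_{r=1}^m\det M[I_r],
\]
where an empty determinant equals $1$. A real matrix is \emph{totally nonnegative} if all its minors are nonnegative, and \emph{totally positive} if they are all positive. We use the convention $0^0=1$.

\section{The volume-optimal design problem and its solution}\label{s:main}

Let $A\in\R^{n\times n}$ be diagonalizable with real eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $B\in\R^{n\times m}$ with $1\le m\le n$. The reachability Gramians in continuous and in discrete time are
\[
W(B)=\int_0^Te^{tA}BB^\top e^{tA^\top}\,dt
\qquad\text{and}\qquad
W(B)=\sum_{t=0}^{K-1}A^tBB^\top(A^\top)^t.
\]
We consider three settings, each with its kernel $\kappa$.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
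\item Time is continuous, and either $0<T<\infty$, or $T=\infty$ and $\lambda_n<0$. Here $\kappa(\lambda,\mu)=\int_0^Te^{(\lambda+\mu)t}\,dt$.
\item Time is discrete, $K=\infty$, and $|\lambda_i|<1$ for all $i$. Here $\kappa(\lambda,\mu)=(1-\lambda\mu)^{-1}$.
\item Time is discrete, $K<\infty$, and $\lambda_1\ge0$. Here $\kappa(\lambda,\mu)=\sum_{t=0}^{K-1}(\lambda\mu)^t$.
\end{enumerate}
In each case we put $C\coloneqq(\kappa(\lambda_i,\lambda_j))_{i,j=1}^n$. Given a budget $P>0$, the \emph{volume-optimal design problem} is
\begin{equation}\label{e:problem}
\maximize_{B\in\R^{n\times m}}\ \det W(B)\qquad\text{subject to}\quad\norm{B}_F^2=P.
\end{equation}
In Step I we fix the strength with which each mode is excited and optimize the directions. In Step II we take $A$ symmetric and distribute the budget.

\subsection{Step I: prescribed modal gains}

Everything rests on the following inequality.

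\begin{theorem}\label{t:ineq}
Let $n,m$ be any positive integers, let $M\in\R^{n\times n}$ be totally nonnegative, and let $x_1,\dots,x_n,y_1,\dots,y_n\in\CC^m$. Then
\begin{equation}\label{e:ineq}
\Bigl|\det\bigl(M_{ij}\ip{x_i}{y_j}\bigr)_{i,j=1}^n\Bigr|\le\Delta_m(M)\prod_{i=1}^n\norm{x_i}\norm{y_i}.
\end{equation}
Equality holds when $x_i$ and $y_i$ are multiples of $e_{r(i)}$ for every $i$.
\end{theorem}

Choose real left eigenvectors $w_i^\top A=\lambda_iw_i^\top$ with $|\det(w_1\ \cdots\ w_n)|=1$. We call $\norm{B^\top w_i}^2$ the \emph{gain} of the $i$th mode.

\begin{theorem}\label{t:gains}
Assume one of {\rm(H1)--(H3)}, and let $\beta_1,\dots,\beta_n\ge0$. As $B$ ranges over the $n\times m$ matrices with gains $\beta_1,\dots,\beta_n$, the values of $\det W(B)$ fill exactly the interval
\[
\Bigl[\ \det C\,\prod_{i=1}^n\beta_i,\ \ \Delta_m(C)\prod_{i=1}^n\beta_i\ \Bigr].
\]
The maximum is attained when $B^\top w_i=\sqrt{\beta_i}\,e_{r(i)}$ for all $i$.
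\end{theorem}

\subsection{Step II: a total budget and prescribed lengths}

Let $A$ be symmetric. An \emph{ordered eigenbasis} is an orthonormal basis $(u_i)_{i=1}^n$ with $Au_i=\lambda_iu_i$. Its \emph{round-robin design} is
\begin{equation}\label{e:rr}
\Brr\coloneqq\sqrt{P/n}\,\begin{pmatrix}v_1&\cdots&v_m\end{pmatrix},
\qquad v_r\coloneqq\sum_{i\in I_r}u_i .
\end{equation}

\begin{theorem}\label{t:budget}
Let $A$ be symmetric, and assume one of {\rm(H1)--(H3)}.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item The round-robin design of every ordered eigenbasis solves \eqref{e:problem}. The optimal value is
\[
p^\star=(P/n)^n\,\Delta_m(C).
\]
\item Suppose that no eigenvalue has multiplicity greater than $m$. In case {\rm(H3)}, suppose also that $K$ is at least the number of distinct eigenvalues. Then $p^\star>0$, and $B$ solves \eqref{e:problem} if and only if $B=\Brr Q$ for some ordered eigenbasis and some orthogonal $Q\in\R^{m\times m}$.
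\end{enumerate}
\end{theorem}

If some multiplicity exceeds $m$, no $B$ makes the system controllable, and $p^\star=0$. The condition on $K$ holds in particular for the horizons $K\ge n$ considered in \cite{SC}.

As in \cite{SC}, one may prescribe the individual lengths. Majorization, written $\prec$, is recalled in Section \ref{s:classical}.

\begin{corollary}\label{c:lengths}
In the setting of Theorem \ref{t:budget}, let $\alpha_1\ge\dots\ge\alpha_m>0$ have sum $P$. If
\begin{equation}\label{e:major}
(\alpha_1,\dots,\alpha_m)\prec\frac Pn\,\bigl(|I_1|,\dots,|I_m|\bigr),
\end{equation}
then the value $p^\star$ is attained by a matrix whose $r$th column has squared length $\alpha_r$ for every $r$. Under the hypotheses of Theorem \ref{t:budget}{\rm(ii)}, condition \eqref{e:major} is also necessary. It always holds when the lengths are equal.
\end{corollary}

\begin{algorithm}[Optimal actuators with lengths satisfying \eqref{e:major}]\leavevmode
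\begin{enumerate}[leftmargin=*]
\item Compute an ordered eigenbasis of $A$, and form $\Brr$.
\item Find an orthogonal $Q$ such that $\frac Pn\,Q^\top\diag(|I_1|,\dots,|I_m|)\,Q$ has diagonal $(\alpha_r)$, for instance by the constructive Schur--Horn procedure in \cite[Section 3]{SC}.
\item Return $\Brr Q$.
\end{enumerate}
\end{algorithm}

\subsection{Infinite horizons}

When the horizon is infinite, each $C[I_r]$ is a Cauchy matrix. Cauchy's determinant formula turns the optimal value in continuous time into
\[
p^\star=\Bigl(\frac Pn\Bigr)^n\prod_{i=1}^n\frac1{2|\lambda_i|}\prod_{\substack{i<j\\ m\mid j-i}}\Bigl(\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i}\Bigr)^2,
\]
and in discrete time into
\[
p^\star=\Bigl(\frac Pn\Bigr)^n\prod_{i=1}^n\frac1{1-\lambda_i^2}\prod_{\substack{i<j\\ m\mid j-i}}\Bigl(\frac{\lambda_j-\lambda_i}{1-\lambda_i\lambda_j}\Bigr)^2.
\]
In each formula the last product is the exact loss from having $m$ actuators instead of $n$. For the example of the Introduction, $P=n=3$ and $p^\star=(4/3)^2(4/5)^2=(16/15)^2$.

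\subsection{Dictionaries that are bases}

At the shortest possible horizon no condition on the signs of the eigenvalues or on the lengths is needed.

\begin{proposition}\label{p:krylov}
Let $n=Km$, let $A\in\CC^{n\times n}$ be Hermitian with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $B\in\CC^{n\times m}$. Then
\begin{equation}\label{e:krylov}
\bigl|\det\begin{pmatrix}B&AB&\cdots&A^{K-1}B\end{pmatrix}\bigr|
\le K^{-n/2}\det(B^*B)^{K/2}\prod_{\substack{i<j\\ m\mid j-i}}(\lambda_j-\lambda_i).
\end{equation}
For any $\alpha_1,\dots,\alpha_m>0$, the columns $\sqrt{\alpha_r/K}\,v_r$, with $v_r$ as in \eqref{e:rr}, maximize the left side among all $B$ with squared column lengths $\alpha_r$.
\end{proposition}

\begin{remark}
Let $A$ be block tridiagonal with $m\times m$ subdiagonal blocks $A_1,\dots,A_{K-1}$, and let $B=(e_1\ \cdots\ e_m)$. The Krylov matrix is then block triangular, and \eqref{e:krylov} becomes a bound on eigenvalue repulsion:
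\[
\prod_{\substack{i<j\\ m\mid j-i}}(\lambda_j-\lambda_i)\ \ge\ K^{n/2}\prod_{t=1}^{K-1}|\det A_t|^{K-t}.
\]
For $K=2$ this bounds the determinant of an off-diagonal block of a Hermitian matrix. Such bounds have long been studied in statistics (see \cite{DLLPS}), and we claim no novelty in that case.
\end{remark}

The two families of vectors in Theorem \ref{t:ineq} also allow us to optimize actuators and a schedule together. Suppose that in each of $n$ time steps only one combination $By$ of the actuators, with $\norm y=1$, may be used.

\begin{proposition}\label{p:schedule}
Let $A$ be real symmetric and positive semidefinite, let $\norm B_F^2=P$, and let $y_1,\dots,y_n\in\R^m$ be unit vectors. Then
\[
\bigl|\det\begin{pmatrix}By_1&ABy_2&\cdots&A^{n-1}By_n\end{pmatrix}\bigr|
\le(P/n)^{n/2}\,\Delta_m\bigl((\lambda_i^{\,j-1})_{i,j=1}^n\bigr).
\]
Equality holds for $B=\Brr$ and the cyclic schedule $y_j=e_{r(j)}$.
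\end{proposition}

\subsection{Robustness and limitations}

The design \eqref{e:rr} depends only on the eigenvectors and their order. It therefore stays exactly optimal when the horizon changes, or when the eigenvalues change without crossing, as long as one of (H1)--(H3) holds.

Some hypothesis is needed in discrete time. For $A=\diag(-\sqrt3,0,\sqrt3)$, $K=m=2$ and $P=3$, the round-robin design has $\det W=12$, whereas three unit rows at $120^\circ$ give $27/2$.

Our theorems concern the determinant. For the mean cost of a random target with second moment matrix $\Sigma$, they give, when $p^\star>0$, the lower bound
\[
\tr\bigl(\Sigma W(B)^{-1}\bigr)\ge n\,(\det\Sigma/p^\star)^{1/n}
\]
by the arithmetic--geometric mean inequality. It is attained when $\Sigma$ is a multiple of $W(\Brr)$. For other $\Sigma$ the round-robin design need not be best. In the example of the Introduction it reaches $e_1$ at cost $75/64$, while reserving an input for the first mode costs $3/4$. We do not solve the design problem for the mean or the worst-case cost. Nor do we solve it for lengths that violate \eqref{e:major}, apart from Proposition \ref{p:krylov}.

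\section{Mathematical tools and auxiliary results}\label{s:tools}

\subsection{Total positivity}

An \emph{elementary factor} is a matrix $E(t)=I+tE_{lk}$ with $|k-l|=1$ and $t\ge0$. Multiplication by $E(t)$ on the right adds $t$ times column $l$ to the adjacent column $k$. We use the following classical facts; see \cite{Whi,Loe,Pin}.

\begin{theorem}[Whitney, Loewner]\label{t:LW}
The totally positive $N\times N$ matrices are dense in the totally nonnegative ones. Every invertible totally nonnegative matrix equals a positive diagonal matrix multiplied on the right by finitely many elementary factors.
\end{theorem}

By the Cauchy--Binet formula, products of totally nonnegative matrices are totally nonnegative, and the product of a totally positive matrix with an invertible totally nonnegative matrix is totally positive. If $X$ is totally nonnegative and $p,q$ are non-decreasing, then $X[p,q]$ is totally nonnegative, since each of its minors is zero or a minor of $X$. Finally, $(e^{\mu_it_j})$ is totally positive for strictly increasing real sequences $(\mu_i)$ and $(t_j)$. By continuity, $(\mu_i^{t_j})$ is totally nonnegative for non-decreasing reals $\mu_i\ge0$ and non-decreasing integers $t_j\ge0$.

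\begin{lemma}\label{l:kernel}
Let $\mu_1<\dots<\mu_N$ be the distinct eigenvalues of $A$. Under each of {\rm(H1)--(H3)}, the matrix $(\kappa(\mu_k,\mu_l))_{k,l=1}^N$ is totally nonnegative, and hence so is $C$. The former matrix is totally positive under {\rm(H1)}, under {\rm(H2)}, and under {\rm(H3)} with $K\ge N$.
\end{lemma}

\subsection{Three results from matrix analysis}\label{s:classical}

For non-increasing $\alpha,\sigma\in\R^m$, we write $\alpha\prec\sigma$ if $\sum_{r\le k}\alpha_r\le\sum_{r\le k}\sigma_r$ for all $k$, with equality for $k=m$. The \emph{Schur--Horn theorem} \cite{Horn} states that $\alpha\prec\sigma$ if and only if $\alpha$ is the diagonal of $Q^\top\diag(\sigma)Q$ for some real orthogonal $Q$.

\emph{Oppenheim's inequality} \cite{Opp} states that $\det(C\circ G)\ge\det C\prod_iG_{ii}$ for positive semidefinite $C$ and $G$.

The \emph{generalized Schur decomposition} \cite[Theorem 7.7.1]{GVL} states that for any $S,S'\in\CC^{d\times d}$ there are unitary $U_1,U_2$ such that $U_1SU_2$ and $U_1S'U_2$ are both upper triangular.

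\subsection{From maxima to sums}

The next lemma is a variant of Weyl's argument with products of singular values \cite{Weyl}. It compares two products of binomials through their largest terms, and loses no constant.

\begin{lemma}\label{l:average}
Let $c$ and $\xi_j,\xi_j',a_j,a_j'$, for $j$ in a finite set $J$, be nonnegative numbers such that
\begin{equation}\label{e:max}
\prod_{j\in J}\max(\xi_j,s\xi_j')\le c\prod_{j\in J}\max(a_j,sa_j')\qquad\text{for all }s>0.
\end{equation}
Then
\begin{equation}\label{e:sum}
\prod_{j\in J}(\xi_j+t\xi_j')\le c\prod_{j\in J}(a_j+ta_j')\qquad\text{for all }t>0.
\end{equation}
If the two sides of \eqref{e:sum} are equal and nonzero for one $t>0$, they are equal for all $t>0$.
\end{lemma}

\subsection{Admissible matrices}

We prove Theorem \ref{t:ineq} by induction on the number of elementary factors. The induction closes only if rows and columns may be repeated. Fix $m$.

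\begin{definition}
A totally nonnegative $X\in\R^{N\times N}$ is \emph{admissible} if \eqref{e:ineq} holds with $M=X[p,q]$ for every $n$, all non-decreasing $p,q\in[N]^n$, and all $x_i,y_j\in\CC^m$.
\end{definition}

\begin{lemma}\label{l:diag}
Positive diagonal matrices are admissible.
\end{lemma}

\begin{lemma}\label{l:step}
Let $X$ be admissible, and let $E(t)=I+tE_{lk}$ with $|k-l|=1$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item The matrix $XE(t)$ is admissible for every $t>0$.
\item Fix non-decreasing $p,q$ and vectors $x_i,y_j$. If the two sides of \eqref{e:ineq} for $M=(XE(t))[p,q]$ are equal and nonzero for one $t>0$, then they are equal for all $t>0$.
\end{enumerate}
\end{lemma}

The last lemma describes the case of equality. It is a consequence of Theorem \ref{t:ineq} and is not used in the proof of that theorem.

\begin{lemma}\label{l:equality}
Let $X\in\R^{N\times N}$ be totally positive, let $m\le n$, and let $p\in[N]^n$ be non-decreasing and take each value in $[N]$ at least once and at most $m$ times. Suppose that unit vectors $y_1,\dots,y_n\in\R^m$ satisfy
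\[
\det\bigl(X_{p_ip_j}\ip{y_i}{y_j}\bigr)=\Delta_m(X[p,p]).
\]
Then there is an orthonormal basis $(f_r)_{r=1}^m$ of $\R^m$ such that, for each $k\in[N]$, the families $(y_i)_{p_i=k}$ and $(f_{r(i)})_{p_i=k}$ are orthonormal bases of the same subspace.
\end{lemma}

\section{Proofs of main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:ineq}}

By Theorem \ref{t:LW} and Lemmas \ref{l:diag} and \ref{l:step}(i), every invertible totally nonnegative matrix is admissible. Taking $N=n$ and $p=q=(1,\dots,n)$ gives \eqref{e:ineq} for invertible $M$. Both sides are continuous in $M$, so the density statement in Theorem \ref{t:LW} gives the general case.

If $x_i=y_i=e_{r(i)}$ for all $i$, a simultaneous permutation of rows and columns turns $(M_{ij}\ip{x_i}{y_j})$ into the direct sum of the matrices $M[I_r]$, so equality holds. Scaling a vector multiplies both sides by the same factor. \qed

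\subsection{Proof of Theorem \ref{t:gains}}

Put $y_i=B^\top w_i$. The map $B\mapsto(y_1,\dots,y_n)$ is a linear bijection onto $(\R^m)^n$. By the definition of the Gramian,
\[
w_i^\top W(B)\,w_j=\kappa(\lambda_i,\lambda_j)\ip{y_i}{y_j}.
\]
With our normalization of the $w_i$, this gives $\det W(B)=\det(C_{ij}\ip{y_i}{y_j})$. The upper bound and its attainment follow from Lemma \ref{l:kernel} and Theorem \ref{t:ineq}.

The matrix $C$ is a Gram matrix, so Oppenheim's inequality gives the lower bound. It is attained at $y_i=\sqrt{\beta_i}\,e_1$. For $m=1$ the two bounds coincide. For $m\ge2$ the feasible set is a product of spheres and points in $\R^m$, hence connected, and every intermediate value occurs. \qed

\subsection{Proof of Theorem \ref{t:budget}}

(i) Fix an ordered eigenbasis and take $w_i=u_i$. The gains of a feasible $B$ satisfy $\sum_i\beta_i=\norm B_F^2=P$. Theorem \ref{t:gains} and the arithmetic--geometric mean inequality give
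\begin{equation}\label{e:amgm}
\det W(B)\le\Delta_m(C)\prod_{i=1}^n\beta_i\le\Delta_m(C)\,(P/n)^n.
\end{equation}
Since $\Brr^\top u_i=\sqrt{P/n}\,e_{r(i)}$, the design $\Brr$ is feasible and gives equality in both places.

(ii) Let $\mu_1<\dots<\mu_N$ be the distinct eigenvalues, let $X=(\kappa(\mu_k,\mu_l))$, and define $p$ by $\lambda_i=\mu_{p_i}$. Then $C=X[p,p]$, and $X$ is totally positive by Lemma \ref{l:kernel}. Multiplicities are at most $m$, so $p$ is injective on each $I_r$. Hence $\Delta_m(C)>0$.

Every $\Brr Q$ is optimal, because the objective and the constraint depend only on $BB^\top$. Conversely, let $B$ be optimal. Equality in \eqref{e:amgm} forces $\beta_i=P/n$ for all $i$, and the unit vectors $y_i=\sqrt{n/P}\,B^\top u_i$ satisfy the hypothesis of Lemma \ref{l:equality}. For each $k$, the families $(y_i)_{p_i=k}$ and $(f_{r(i)})_{p_i=k}$ therefore differ by an orthogonal change of basis. Apply the same change to $(u_i)_{p_i=k}$. This gives a new ordered eigenbasis with $B^\top u_i=\sqrt{P/n}\,f_{r(i)}$ for all $i$. For that basis $B=\Brr Q$, where $Q$ has rows $f_1^\top,\dots,f_m^\top$. \qed

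\subsection{Proof of Corollary \ref{c:lengths}}

We have $\Brr^\top\Brr=\frac Pn\diag(|I_1|,\dots,|I_m|)$, and $|I_1|\ge\dots\ge|I_m|$. The squared column lengths of $\Brr Q$ are the diagonal entries of $Q^\top\Brr^\top\Brr Q$. Sufficiency and necessity thus follow from the Schur--Horn theorem and parts (i) and (ii) of Theorem \ref{t:budget}, respectively. A constant sequence is majorized by every sequence with the same sum. \qed

\subsection{Proof of Proposition \ref{p:krylov}}

Let $\mathcal R(B)$ be the Krylov matrix in \eqref{e:krylov}. Adding a real multiple of the identity to $A$ multiplies $\mathcal R(B)$ on the right by a unit triangular matrix, so we may assume $\lambda_1\ge0$. Also, $\det\mathcal R(BS)=\det\mathcal R(B)(\det S)^K$ for $S\in\CC^{m\times m}$. By the polar decomposition it suffices to treat the case $B^*B=I$.

In an ordered eigenbasis, $\mathcal R(B)$ has entries $M_{ij}\ip{B^*u_i}{e_{r(j)}}$, where $M_{ij}=\lambda_i^{\lfloor(j-1)/m\rfloor}$. The matrix $M$ is totally nonnegative, and $M[I_r]$ is the Vandermonde matrix of $(\lambda_i)_{i\in I_r}$. Moreover $\sum_i\norm{B^*u_i}^2=m$, so that $\prod_i\norm{B^*u_i}\le(m/n)^{n/2}=K^{-n/2}$. Theorem \ref{t:ineq} now gives \eqref{e:krylov}.

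If the squared column lengths are $\alpha_r$, Hadamard's inequality gives $\det(B^*B)\le\prod_r\alpha_r$. The columns $\sqrt{\alpha_r/K}\,v_r$ have these squared lengths, and for them
\[
|\det\mathcal R(B)|=\prod_{r=1}^m(\alpha_r/K)^{K/2}\det M[I_r],
\]
which is the resulting upper bound. \qed

\subsection{Proof of Proposition \ref{p:schedule}}

In an ordered eigenbasis the matrix has entries $\lambda_i^{\,j-1}\ip{B^\top u_i}{y_j}$. Apply Theorem \ref{t:ineq} to the totally nonnegative matrix $(\lambda_i^{\,j-1})$, and use $\prod_i\norm{B^\top u_i}\le(P/n)^{n/2}$. Both steps are equalities for $B=\Brr$ and $y_j=e_{r(j)}$. \qed

\section{Proofs of auxiliary results}\label{s:aux}

\subsection{Proof of Lemma \ref{l:kernel}}

Take increasing subsequences $\nu_1<\dots<\nu_s$ and $\nu_1'<\dots<\nu_s'$ of $(\mu_k)$. Under (H1), the integral form of the Cauchy--Binet formula gives
\[
\det\bigl(\kappa(\nu_i,\nu_j')\bigr)=\int_{0<t_1<\dots<t_s<T}\det(e^{\nu_it_j})\det(e^{\nu_i't_j})\,dt_1\cdots dt_s>0.
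\]
Under (H2), Cauchy's formula gives
\[
\det\bigl(\kappa(\nu_i,\nu_j')\bigr)=\frac{\prod_{i<j}(\nu_j-\nu_i)(\nu_j'-\nu_i')}{\prod_{i,j}(1-\nu_i\nu_j')}>0.
\]
Under (H3), the minor is the sum of the nonnegative terms $\det(\nu_i^{t_j})\det((\nu_i')^{t_j})$ over integers $0\le t_1<\dots<t_s<K$. If $K\ge s$, the term with $t_j=j-1$ is present, and it is a product of two positive Vandermonde determinants. \qed

\subsection{Proof of Lemma \ref{l:average}}

For $a,b\ge0$, not both zero,
\begin{equation}\label{e:integral}
\log(a+b)=\int_0^\infty\log\max(a,sb)\,\frac{ds}{(1+s)^2}.
\end{equation}
Indeed, the weight has total mass one, and for $a,b>0$ integration by parts gives
\[
\int_{a/b}^\infty\log\frac{sb}a\,\frac{ds}{(1+s)^2}=\int_{a/b}^\infty\frac{ds}{s(1+s)}=\log\Bigl(1+\frac ba\Bigr).
\]
The case $b=0$ is immediate. The case $a=0$ follows from $\int_0^\infty(1+s)^{-2}\log s\,ds=0$, which is seen by substituting $1/s$ for $s$.

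If $\xi_j=\xi_j'=0$ for some $j$, there is nothing to prove. Otherwise both sides of \eqref{e:max} are positive. Let $\phi(s)\ge0$ be the logarithm of the ratio of the right side to the left side. By \eqref{e:integral}, the logarithm of the corresponding ratio in \eqref{e:sum} is
\[
\int_0^\infty\phi(st)\,\frac{ds}{(1+s)^2}\ge0.
\]
If this vanishes for one $t>0$, then the continuous function $\phi$ is identically zero, and the integral vanishes for all $t>0$. \qed

\subsection{Proof of Lemma \ref{l:diag}}

Let $D$ be positive diagonal and $M=D[p,q]$. The right side of \eqref{e:ineq} is nonnegative. If $p\ne q$, these two non-decreasing sequences are not permutations of each other, and every term in the expansion of the determinant on the left vanishes.

Let $p=q$. The matrix on the left is block diagonal, with one block $D_{kk}(\ip{x_i}{y_j})_{p_i=p_j=k}$ for each value $k$ of $p$. A block of size greater than $m$ is singular. If all blocks have size at most $m$, then each $M[I_r]$ is diagonal and $\Delta_m(M)=\prod_iD_{p_ip_i}$. The determinant of $(\ip{x_i}{y_j})_{p_i=p_j=k}$ is the inner product of the exterior products of these $x_i$ and these $y_j$. By the Cauchy--Schwarz and Hadamard inequalities, its modulus is at most $\prod_{p_i=k}\norm{x_i}\norm{y_i}$. Multiplying over $k$ gives \eqref{e:ineq}. \qed

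\subsection{Proof of Lemma \ref{l:step}}

Fix non-decreasing $p,q\in[N]^n$. By homogeneity we may assume that all $x_i$ and $y_j$ are unit vectors. Put
\[
M(t)=(XE(t))[p,q],\qquad g(t)=\det\bigl(M(t)_{ij}\ip{x_i}{y_j}\bigr).
\]
The matrix $M(t)$ is totally nonnegative, and we must show that $|g(t)|\le\Delta_m(M(t))$.

The set $J=\{j\mid q_j=k\}$ consists of consecutive integers; let $d=|J|$. Only the columns indexed by $J$ depend on $t$, so we may assume $d\ge1$. Define linear maps $L,L'\colon\CC^m\to\CC^n$ by
\[
Ly=\bigl(X_{p_ik}\ip{x_i}{y}\bigr)_{i=1}^n,\qquad L'y=\bigl(X_{p_il}\ip{x_i}{y}\bigr)_{i=1}^n.
\]
For $j\in J$, the $j$th column of the matrix defining $g(t)$ is $(L+tL')y_j$. If the vectors $(y_j)_{j\in J}$ are linearly dependent, or if the other $n-d$ columns are, then $g\equiv0$ and both assertions hold. We exclude these cases. In particular, $d\le m$.

\smallskip\noindent\emph{Factoring the left side.}
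Keep the columns outside $J$ fixed, and regard the determinant as a function of the columns $(z_j)_{j\in J}$. It is an alternating $d$-linear form on the quotient of $\CC^n$ by the span of the fixed columns, and this quotient has dimension $d$. Hence it equals $\det(Zz_j)_{j\in J}$ for some $Z\in\CC^{d\times n}$.

Let the columns of $Y\in\CC^{m\times d}$ be an orthonormal basis of $\Span(y_j)_{j\in J}$. Choose unitary $U_1,U_2$ such that $U_1ZLYU_2$ and $U_1ZL'YU_2$ are upper triangular, and denote their diagonals by $(\zeta_j)_{j\in J}$ and $(\zeta_j')_{j\in J}$. The columns $(\tilde y_j)_{j\in J}$ of $YU_2$ are again an orthonormal basis of that span. Let $\gamma\in(0,1]$ be the square root of the Gram determinant of the unit vectors $(y_j)_{j\in J}$. Changing from $(y_j)$ to $(\tilde y_j)$ gives
\begin{equation}\label{e:left}
|g(t)|=\gamma\prod_{j\in J}|\zeta_j+t\zeta_j'|.
\end{equation}
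For $H\subset J$, let $g_H$ be the determinant with columns $L'\tilde y_j$ for $j\in H$, columns $L\tilde y_j$ for $j\in J\setminus H$, and the fixed columns elsewhere. Taking each column from one of two upper triangular matrices gives an upper triangular matrix, so
\begin{equation}\label{e:mixed}
|g_H|=\prod_{j\in H}|\zeta_j'|\prod_{j\in J\setminus H}|\zeta_j|.
\end{equation}

\smallskip\noindent\emph{Factoring the right side.}
Since $d\le m$, the elements of $J$ lie in distinct residue classes. For $j\in J$, linearity in column $j$ gives
\[
\det M(t)[I_{r(j)}]=a_j+ta_j'.
\]
Here $a_j$ is the minor of $X[p,q]$ on $I_{r(j)}$, and $a_j'$ is the same minor after $q_j=k$ has been replaced by $l$. The value $k$ occurs only once in the restriction of $q$ to $I_{r(j)}$, and $|k-l|=1$. The restriction therefore stays non-decreasing after the replacement, and $a_j,a_j'\ge0$. Let $c\ge0$ be the product of the minors of $X[p,q]$ on the classes that do not meet $J$. Then
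\begin{equation}\label{e:right}
\Delta_m(M(t))=c\prod_{j\in J}(a_j+ta_j').
\end{equation}

\smallskip\noindent\emph{Comparison.}
Given $H\subset J$, let $H^\sharp$ consist of the last $|H|$ elements of $J$ if $l=k+1$, and of the first $|H|$ elements if $l=k-1$. Let $q^\sharp$ be obtained from $q$ by replacing $q_j$ with $l$ for every $j\in H^\sharp$. This sequence is non-decreasing. After a permutation of the columns in $J$ that takes $H$ to $H^\sharp$, the determinant $g_H$ has the form in \eqref{e:ineq}, with $M=X[p,q^\sharp]$ and unit vectors. As $X$ is admissible,
\[
|g_H|\le\Delta_m(X[p,q^\sharp])=c\prod_{j\in H^\sharp}a_j'\prod_{j\in J\setminus H^\sharp}a_j.
\]
Multiply by $s^{|H|}=s^{|H^\sharp|}$, use \eqref{e:mixed}, and maximize over $H$. This yields
\[
\prod_{j\in J}\max(|\zeta_j|,s|\zeta_j'|)\le c\prod_{j\in J}\max(a_j,sa_j')\qquad\text{for all }s>0.
\]
By \eqref{e:left}, Lemma \ref{l:average} and \eqref{e:right},
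\begin{equation}\label{e:chain}
|g(t)|\le\prod_{j\in J}\bigl(|\zeta_j|+t|\zeta_j'|\bigr)\le c\prod_{j\in J}(a_j+ta_j')=\Delta_m(M(t)).
\end{equation}
This proves (i).

For (ii), suppose that the two ends of \eqref{e:chain} are equal and nonzero at some $t_0>0$. Then $\gamma=1$, and $|\zeta_j+t_0\zeta_j'|=|\zeta_j|+t_0|\zeta_j'|$ for every $j$. The latter condition means that $\overline{\zeta_j}\zeta_j'$ is real and nonnegative. So the first inequality in \eqref{e:chain} is an equality for all $t>0$. The second is an equality for all $t>0$ by the last assertion of Lemma \ref{l:average}. \qed

\subsection{Proof of Lemma \ref{l:equality}}

The sequence $p$ is injective on each $I_r$. Put $S_r=\{p_i\mid i\in I_r\}$, which is nonempty because $m\le n$. For real $N\times N$ matrices $V$ define the polynomials
\[
F(V)=\det\bigl(V_{p_ip_j}\ip{y_i}{y_j}\bigr),\qquad
R(V)=\Delta_m(V[p,p])=\prod_{r=1}^m\det V[S_r].
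\]
By hypothesis, $F(X)=R(X)>0$.

Each family $(y_j)_{p_j=k}$ is orthonormal. Otherwise we could shorten one of its vectors by subtracting a multiple of another. Doing this only in the second argument of the inner products is a column operation. It preserves the determinant and strictly decreases the right side of \eqref{e:ineq}, contradicting Theorem \ref{t:ineq}.

\smallskip\noindent\emph{The polynomials $F$ and $R$ coincide.}
Let $\mathcal E$ be the set of totally positive $V$ with $F(V)=R(V)$. It is invariant under right multiplication by positive diagonal matrices, which scales $F$ and $R$ equally.

It is also invariant under right multiplication by elementary factors. To see this, let $V\in\mathcal E$. For small $\varepsilon>0$ the matrix $V_0=V(I-\varepsilon E_{lk})$ is totally positive, hence admissible by Theorem \ref{t:ineq}, and $V=V_0E(\varepsilon)$. By Lemma \ref{l:step}(ii),
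\[
|F(V_0E(t))|=R(V_0E(t))>0\qquad\text{for all }t>0.
\]
By continuity $F(V_0E(t))$ has constant sign, and it is positive at $t=\varepsilon$. Hence $VE(t)=V_0E(\varepsilon+t)\in\mathcal E$ for all $t\ge0$.

By Theorem \ref{t:LW}, $\mathcal E$ contains $XV'$ for every totally positive $V'$. Since $X$ is invertible, these products form a nonempty open set. Therefore $F=R$ identically.

\smallskip\noindent\emph{Recovering the vectors.}
Let $Y_k$ be the matrix with columns $(y_i)_{p_i=k}$, and let $\Pi_k=Y_kY_k^\top$ be the orthogonal projection onto their span. For $k\ne l$, evaluating $F=R$ at $V=I+s(E_{kl}+E_{lk})$ gives
\[
\det\bigl(I-s^2\,Y_k^\top\Pi_lY_k\bigr)=(1-s^2)^{|\{r\,\mid\,k,l\in S_r\}|}\qquad\text{for all }s\in\R.
\]
So the symmetric matrix $\Pi_k\Pi_l\Pi_k$ has eigenvalues in $\{0,1\}$ and is idempotent. The matrix $\Gamma=(I-\Pi_k)\Pi_l\Pi_k$ then satisfies
\[
\Gamma^\top\Gamma=\Pi_k\Pi_l\Pi_k-(\Pi_k\Pi_l\Pi_k)^2=0.
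\]
Thus $\Pi_l\Pi_k=\Pi_k\Pi_l\Pi_k$ is symmetric, and the projections commute.

Let $(f_r)_{r=1}^m$ be a common orthonormal eigenbasis of the $\Pi_k$, and put $S_r'=\{k\mid\Pi_kf_r=f_r\}$. The polynomial $F$ does not change if the columns of $Y_k$ are replaced by another orthonormal basis of their span. Using the vectors $f_r$ with $k\in S_r'$ as this basis, we obtain
\[
\prod_{r=1}^m\det V[S_r']=F(V)=\prod_{r=1}^m\det V[S_r].
\]
The polynomials $\det V[S]$, for nonempty $S\subset[N]$, are irreducible and pairwise non-proportional. By unique factorization, $(S_r')$ is a permutation of $(S_r)$, and we relabel the $f_r$ so that $S_r'=S_r$. The range of $\Pi_k$ is then spanned by the $f_r$ with $k\in S_r$, that is, by $(f_{r(i)})_{p_i=k}$. \qed

\end{document}
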